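# A Short Proof of Strong Convergence of Multi-Step Inertial Regularized Methods for Hierarchical Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Wang and Yao proved that two multi-step inertial regularized extragradient methods converge strongly to the solution of a hierarchical variational inequality in a Hilbert space. In their setting, the lower-level problem is solvable, monotone and Lipschitzian, and the upper-level mapping is strongly monotone, generalized Lipschitzian and hemicontinuous. We give one short, self-contained proof of both theorems. It uses no regularized solutions, no preliminary bound on the iterates and no case analysis of the error sequence. Three of the six original limit and summability conditions on the parameters turn out to be unnecessary.

**Keywords:** hierarchical variational inequality; subgradient extragradient method; Tseng's method; generalized Lipschitzian mapping; strong convergence

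**MSC:** 47H05; 47J20; 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A,F:H\to H$. The variational inequality problem for $A$ on $C$ has the solution set

$$\mathrm{VI}(C,A)=\{q\in C:\langle Aq,x-q\rangle\ge0\ \ \forall x\in C\}.$$

The hierarchical variational inequality problem (HVIP) uses $F$ to select a point of this set:

$$\text{find }\hat x\in \mathrm{VI}(C,A)\text{ with }\langle F\hat x,x-\hat x\rangle\ge0\quad\forall x\in\mathrm{VI}(C,A).\tag{1}$$

In 2000, Tseng [1] gave a weakly convergent method for monotone Lipschitzian $A$, in which the point $y_n=P_C(x_n-\lambda Ax_n)$ is corrected to $y_n-\lambda(Ay_n-Ax_n)$. In 2011, Censor, Gibali and Reich [2] used a projection onto a half-space as the correction instead. In 2020, Hieu and coauthors [3,4] added a vanishing term $\beta_nF$ to these schemes. The resulting regularized subgradient extragradient method (RSEGM) and regularized Tseng's extragradient method (RTEGM) converge strongly to the solution of (1) when $F$ is strongly monotone and Lipschitzian.

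In 2021, Jiang, Wang and Yao [5] added multi-step inertia and allowed the strongly monotone mapping $F$ to be only generalized Lipschitzian and hemicontinuous. Writing $\sigma_{i,n}$ for the bound on the $i$-th inertial term, their Theorems 1 and 2 assume

$$\beta_n\to0,\qquad\sum_n\beta_n=+\infty,\qquad\frac{\sigma_{i,n}}{\beta_n}\to0,\tag{2}$$

together with

$$\sum_n\beta_n^2<+\infty,\qquad\frac{\beta_{n+1}-\beta_n}{\beta_n^2}\to0,\qquad\sum_n\sigma_{i,n}<+\infty.\tag{3}$$

Their proof, the only one we know for these theorems, studies the solutions $x_\beta$ of the regularized problems for $A+\beta F$. It bounds the path $\beta\mapsto x_\beta$, estimates its variation, identifies its limit, and then shows that the iterates track it.

Related algorithms have been analyzed by comparing the iterates directly with the solution, as in Maingé [6]. A close example is the work of Tan, Liu and Qin [7], who use conditions of type (2) for inertial methods in which a Lipschitzian $F$ is applied in a separate step. This approach first proves that the iterates are bounded. It then selects subsequences according to the increments of the error, through Maingé's two-case argument or the lemma of Saejung and Yotkaew [8]. More recent work on regularized methods gives complexity bounds [9], or rates and weak convergence under a geometric summability condition without strong monotonicity [10,11].

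In this paper, we prove both theorems of [5] assuming (2) but not (3). The proof rests on a single recursion for $\|x_n-\hat x\|^2$. We keep two negative squares inside its remainder. Along any subsequence where the remainder is positive, one square forces boundedness and the other forces the residual to vanish. This shows that the upper limit of the remainder is nonpositive along the whole sequence, and convergence follows by iterating the recursion.

Several ingredients are known. The one-step estimate adapts those of [1,2], and the final iteration is the usual proof of the sequence lemma in [12]. Keeping a scaled negative residual in the remainder is a device used for split feasibility problems; see, for example, [13]. Here we also keep half of the strong monotonicity term there, which replaces the boundedness proof and absorbs the growth of $F$.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence.

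**Definition 1.** *Let $\eta,L,K>0$. A mapping $B:H\to H$ is called*

(i) *monotone on $D\subset H$ if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in D$;*

(ii) *$\eta$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$;*

(iii) *$L$-Lipschitzian if $\|Bx-By\|\le L\|x-y\|$ for all $x,y\in H$;*

(iv) *$K$-generalized Lipschitzian if $\|Bx-By\|\le K(1+\|x-y\|)$ for all $x,y\in H$;*

(v) *hemicontinuous if $B(x+ty)\rightharpoonup Bx$ as $t\to0$, for all $x,y\in H$.*

Let $D$ be nonempty, closed and convex. For $a\in H$ and $x\in D$, the metric projection $P_D$ satisfies the two equivalent inequalities

$$\langle a-P_Da,\,x-P_Da\rangle\le0,\qquad\|P_Da-x\|^2\le\|a-x\|^2-\|a-P_Da\|^2.\tag{4}$$

**Lemma 1** (Minty [14])**.** *Let $B$ be hemicontinuous and monotone on $D$, and let $q\in D$. Then $q\in\mathrm{VI}(D,B)$ if and only if $\langle Bx,q-x\rangle\le0$ for all $x\in D$.*

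**Proof.** Necessity follows from monotonicity. For sufficiency, take $x=q+t(y-q)$ with $y\in D$, divide by $t$ and let $t\downarrow0$. □

The standing conditions are those of [5]:

**(CD1)** $A$ is $L$-Lipschitzian on $H$ and monotone on $C$.

**(CD2)** $F$ is hemicontinuous, $\eta$-strongly monotone and $K$-generalized Lipschitzian.

**(CD3)** $\mathrm{VI}(C,A)\ne\emptyset$.

The next fact is classical and is quoted without proof in [5]. It serves only to define $\hat x$. For completeness, we prove it by Bruck's averaging argument [15].

**Lemma 2.** *Under (CD1)–(CD3), HVIP (1) has exactly one solution $\hat x$.*

**Proof.** By Lemma 1, $S=\mathrm{VI}(C,A)$ is closed and convex. Take $z_1\in S$ and set $z_{k+1}=P_S(z_k-k^{-1}Fz_k)$. For $x\in S$, put $g_x(z)=2\langle Fx,z-x\rangle+\eta\|z-x\|^2$. By (CD2), $\|Fz\|^2\le M_x(1+\|z-x\|^2)$ for a constant $M_x$. Hence (4) and strong monotonicity give

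$$\|z_{k+1}-x\|^2\le\|z_k-x\|^2-k^{-1}g_x(z_k)+M_xk^{-2}\qquad(k\ge M_x/\eta).$$

So the partial sums of $\sum_k k^{-1}g_x(z_k)$ are bounded above. By convexity, the averages $\bar z_m=\sum_{k\le m}k^{-1}z_k\big/\sum_{k\le m}k^{-1}$ satisfy $\limsup_m g_x(\bar z_m)\le0$. They are therefore bounded, and any weak cluster point $\hat x\in S$ satisfies $\langle Fx,\hat x-x\rangle\le0$ for all $x\in S$. By Lemma 1, $\hat x$ solves (1). If $x'$ is another solution, adding the two variational inequalities gives $\eta\|\hat x-x'\|^2\le0$. □

## 3. Multi-Step Inertial RSEGM

The following method is Algorithm 3 of [5], without the requirements (3).

---

**Algorithm 1** (multi-step inertial RSEGM)

**Initialization:** Fix $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$, an integer $N\ge1$ and numbers $\alpha_1,\dots,\alpha_N\ge0$. Take positive sequences $\{\beta_n\}$ and $\{\sigma_{i,n}\}$, $1\le i\le N$, that satisfy (2).

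**Iterative step:** For $n\ge1$, set

$$\begin{aligned}
w_n&=x_n+\sum_{i=1}^{\min\{N,n\}}\alpha_{i,n}(x_{n-i+1}-x_{n-i}),\qquad \alpha_{i,n}=\min\Big\{\alpha_i,\frac{\sigma_{i,n}}{\|x_{n-i+1}-x_{n-i}\|}\Big\},\\
y_n&=P_C[w_n-\lambda_n(Aw_n+\beta_nFw_n)],\\
x_{n+1}&=P_{T_n}[w_n-\lambda_n(Ay_n+\beta_nFw_n)],\\
\lambda_{n+1}&=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},
\end{aligned}$$

where

$$u_n=w_n-\lambda_n(Aw_n+\beta_nFw_n)-y_n,\qquad T_n=\{z\in H:\langle u_n,z-y_n\rangle\le0\}.$$

A fraction with zero denominator is read as $+\infty$.

---

We use the abbreviations

$$\gamma_n=\lambda_n\beta_n,\quad e_n=\lambda_n(Aw_n-Ay_n),\quad r_n=\|w_n-y_n\|,\quad s_n=\|w_n-x_n\|,\quad c=\tfrac12(1-\mu^2).$$

The parameter rules enter the proof only through the next lemma, whose step-size part is standard [16].

**Lemma 3.** *Under (CD1), $\lambda_n\to\lambda$ for some $\lambda>0$, and $\|e_n\|^2\le(1-c)r_n^2$ for all large $n$. Moreover, $\gamma_n\to0$, $\sum_n\gamma_n=+\infty$ and $s_n/\gamma_n\to0$.*

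**Proof.** The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$, so it has a positive limit. Its definition gives $\|e_n\|\le\mu(\lambda_n/\lambda_{n+1})r_n$, where $\lambda_n/\lambda_{n+1}\to1$ and $\mu^2<1-c$. The remaining claims follow from (2) and $s_n\le\sum_{i=1}^N\sigma_{i,n}$. □

**Theorem 1.** *Assume (CD1)–(CD3) and (2). Then the iterates $x_n$ of Algorithm 1 converge in norm to the unique solution $\hat x$ of HVIP (1).*

**Proof.** Put $a_n=\|x_n-\hat x\|$ and $d_n=\|w_n-\hat x\|$.

*Step 1: the recursion.* By (4), $\langle u_n,y_n-x\rangle\ge0$ for all $x\in C$; that is, $C\subset T_n$. Since $\lambda_nAy_n+u_n=w_n-y_n-e_n-\gamma_nFw_n$, the monotonicity of $A$ on $C$ gives

$$\lambda_n\langle Ax,y_n-x\rangle+\langle u_n,y_n-x\rangle\le\langle w_n-y_n-e_n-\gamma_nFw_n,\;y_n-x\rangle\qquad\forall x\in C.\tag{5}$$

With $z=y_n+e_n$, the update reads $x_{n+1}=P_{T_n}(z+u_n)$. As $\hat x\in T_n$, (4) yields

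$$a_{n+1}^2\le\|z+u_n-\hat x\|^2-\|z+u_n-x_{n+1}\|^2=\|z-\hat x\|^2-\|z-x_{n+1}\|^2+2\langle u_n,x_{n+1}-\hat x\rangle.$$

Because $x_{n+1}\in T_n$, it follows that

$$a_{n+1}^2\le\|y_n+e_n-\hat x\|^2+2\langle u_n,y_n-\hat x\rangle.\tag{6}$$

For $x=\hat x$, the first term of (5) is nonnegative, so (5) bounds the inner product in (6). We obtain

$$\begin{aligned}
a_{n+1}^2&\le\|y_n-\hat x\|^2+\|e_n\|^2+2\langle w_n-y_n-\gamma_nFw_n,\,y_n-\hat x\rangle\\
&=d_n^2-r_n^2+\|e_n\|^2-2\gamma_n\langle Fw_n,y_n-\hat x\rangle.
\end{aligned}$$

Writing $y_n-\hat x=(w_n-\hat x)+(y_n-w_n)$ and using (CD2), we have

$$\langle Fw_n-F\hat x,\,y_n-\hat x\rangle\ge\eta d_n^2-K(1+d_n)r_n.$$

Thus, by Lemma 3, for all large $n$,

$$a_{n+1}^2\le(1-\eta\gamma_n)d_n^2+\gamma_n\xi_n,\tag{7}$$

where

$$\xi_n=2K(1+d_n)r_n+2\langle F\hat x,\hat x-y_n\rangle-\eta d_n^2-\frac{c}{\gamma_n}r_n^2.$$

*Step 2: $\limsup_n\xi_n\le0$.* Suppose instead that $\xi_n\ge\delta>0$ along a subsequence. In this step, $n$ runs only through that subsequence. Let $b=\max\{K,\|F\hat x\|\}$ and $M=4b^2/\eta+2b$. Since $\|\hat x-y_n\|\le d_n+r_n$, the first two terms of $\xi_n$ add up to at most

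$$2bd_n(1+r_n)+4br_n\le\frac\eta2d_n^2+M(1+r_n^2).$$

Therefore $\xi_n>0$ implies

$$\frac\eta2d_n^2+\Big(\frac c{\gamma_n}-M\Big)r_n^2\le M.$$

As $\gamma_n\to0$, we conclude that $d_n$ is bounded and $r_n\to0$. In particular, $e_n\to0$, and $y_n$ and $Fw_n$ are bounded. Pass to a further subsequence with $y_n\rightharpoonup q\in C$.

The right side of (5) tends to $0$, and $\langle u_n,y_n-x\rangle\ge0$. Hence $\lambda\langle Ax,q-x\rangle\le0$ for every $x\in C$, and $q\in\mathrm{VI}(C,A)$ by Lemma 1. Dropping the two negative squares from $\xi_n$ and using (1), we reach the contradiction

$$0<\delta\le2\langle F\hat x,\hat x-q\rangle\le0.$$

*Step 3: iteration.* Fix $\varepsilon>0$ and put $\tau_n=\eta\gamma_n/2$. By Lemma 3 and Step 2, there is an $m$ such that, for all $n\ge m$, inequality (7) holds and

$$s_n\le\tau_n\le\tfrac12,\qquad s_n+s_n^2+\gamma_n\xi_n\le\tau_n\varepsilon.$$

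Inserting $d_n^2\le(a_n+s_n)^2\le(1+s_n)a_n^2+s_n+s_n^2$ into (7), we get $a_{n+1}^2\le(1-\tau_n)a_n^2+\tau_n\varepsilon$ for $n\ge m$. Hence

$$a_{n+1}^2-\varepsilon\le(a_m^2-\varepsilon)\prod_{k=m}^n(1-\tau_k).$$

The product tends to $0$ because $\sum_k\tau_k=+\infty$. So $\limsup_n a_n^2\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to\hat x$. □

**Remark 1.**

(i) Every parameter choice allowed in [5] satisfies (2), so Theorem 1 contains [5, Theorem 1].

(ii) The choice $\beta_n=n^{-p}$ is admissible for all $0<p\le1$, whereas (2) and (3) together require $\frac12<p<1$.

## 4. Multi-Step Inertial RTEGM

The second method is Algorithm 4 of [5], again without (3).

---

**Algorithm 2** (multi-step inertial RTEGM)

Use the initialization of Algorithm 1 and its formulas for $w_n$, $y_n$ and $\lambda_{n+1}$, but set

$$x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n).$$

---

**Theorem 2.** *Assume (CD1)–(CD3) and (2). Then the iterates $x_n$ of Algorithm 2 converge in norm to the unique solution $\hat x$ of HVIP (1).*

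**Proof.** Keep the notation of Section 3. In that section, the formula for $x_{n+1}$ was used only to obtain (6). Now $x_{n+1}=y_n+e_n$, so (6) holds because $\langle u_n,y_n-\hat x\rangle\ge0$. □

## 5. Examples

Neither of the first two conditions in (2) can be deleted. In both examples, $H=C=\mathbb R$ and all $\alpha_i=0$. Then $u_n=0$ and $T_n=\mathbb R$, so the two algorithms coincide.

**Example 1.** Let $A=0$ and $Fx=x$, so that $\hat x=0$. Take $x_1=\lambda_1=1$ and the summable sequence $\beta_n=(n+1)^{-2}$. Then $x_{n+1}=(1-\beta_n)x_n$, and $x_n\to\frac12\ne\hat x$.

**Example 2.** Let $Ax=x$ and $Fx=x-1$, so that $\hat x=0$. Take $\lambda_1=\mu=\frac12$ and the constant sequence $\beta_n=1$. Then $\lambda_n=y_n=\frac12$ and $x_{n+1}=\frac12x_n+\frac14$, so $x_n\to\frac12\ne\hat x$.

## 6. Conclusions

Under (CD1)–(CD3) and (2), both convergence theorems of [5] follow from the recursion (7) and one weak compactness argument. The proof is simpler than the earlier arguments in the following ways:

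(i) The regularization path is never introduced. This removes Lemmas 5–7 of [5] and the tracking estimates, and the conditions (3) are not needed.

(ii) Unlike the direct arguments for related methods [6–8], it needs no preliminary proof of boundedness and no selection of subsequences by the increments of the error.

(iii) Both algorithms are handled by the single inequality (6), and the inertial terms enter only through $\|w_n-x_n\|=o(\beta_n)$.
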